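# Bregman Divergence and Covariance Penalty: Convex Estimation with Few Parameters Can Have Unbounded Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance penalty measures how much the training error of a rule understates its prediction error. For least squares with Gaussian responses, convexity of the criterion keeps this penalty of the order of the number $d$ of parameters. This paper shows that the principle fails for binary responses. We study minimum Bregman divergence estimation with the canonical link, allowing offsets and a convex regularizer. Errors are assessed by the quadratic loss, and the worst case is taken over the fitting divergence, regularizer, design and success probabilities. With $n$ observations and one parameter, the worst-case penalty has exact order $\log\log n$, and the lower bound needs no regularizer. With $d\ge2$ parameters, it is at least $\frac{d-1}{4}\lfloor\log_2\{n/(d-1)+1\}\rfloor$. For $d=2$ we also prove an upper bound of order $\log^2 n$. The fitting loss in the examples can be taken to be a sum of two rescaled logistic losses, with scales depending on $n$.

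**Key words and Phrases:** Binary Response; Convexity; Degrees of Freedom; Loss Function; Lower Bound; Prediction Error.

**Short title:** Bregman Divergence and Covariance Penalty

## 1 Introduction

A prediction rule usually fits its own training sample better than it fits new responses. Efron (1986, 2004) showed that under a Bregman divergence (BD) the expected difference is a sum of covariances. For the quadratic loss, summed over the sample, it equals $2\Gamma$, where

$$\Gamma=\sum_{i=1}^n \operatorname{cov}(\hat m_i,Y_i) \tag{1.1}$$

and $\hat m_i$ is the fitted mean of $Y_i$. If the responses have a common variance $\sigma^2$, then $\Gamma/\sigma^2$ is called the degrees of freedom.

Zhang and Jiang (2006) developed estimation under a general BD; see also Zhang, Jiang and Shang (2009). For binary responses, Theorem 10 of the 2006 report bounds each covariance under a monotonicity condition, and gives $0\le\Gamma\le n/4$. For rules built on a $d$-dimensional linear predictor, standard Vapnik–Chervonenkis theory improves this to $O(\sqrt{nd})$. We ask how much further the bound can be lowered when the fitting loss is convex in the linear predictor, as in their Condition E2.

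The natural guess is $O(d)$. For Gaussian responses, the degrees of freedom equal the expectation of $\sum_i\partial\hat m_i/\partial Y_i$ (Stein, 1981), which is at most $d$ for convex least squares problems; see Meyer and Woodroofe (2000) and Kato (2009). The examples of unbounded degrees of freedom in Janson, Fithian and Hastie (2015) rely on non-convexity. For binary responses, the approximations of Efron (1986) and Fan and Zhang (2005) use the number of parameters or a hat matrix. Stability bounds proportional to $d$ are also available, but their constants depend on the curvature of the loss (Gonen and Shalev-Shwartz, 2018). Chardon, Pathak and Zhivotovskiy (2026) obtain design-free bounds of order $d\log(en/d)$ for a different quantity, the logistic log-likelihood ratio.

We show that the guess is false for every fixed $d$. The worst case is of order $\log\log n$ for one parameter, and lies between the orders $\log n$ and $\log^2n$ for two. To our knowledge, these are the first convex examples with fixed $d$ and unbounded $\Gamma$. The upper bounds appear to be the first below order $\sqrt n$ that hold uniformly over Bregman divergences with canonical link.

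Section 2 describes the estimators and their covariance penalty. Section 3 gives the lower bound for $d\ge2$. Section 4 determines the order for $d=1$, and Section 5 gives the upper bound for $d=2$. Section 6 discusses what remains open. Proofs are collected in the Appendix.

## 2 Covariance Penalty under Bregman Divergence

### 2.1 Convex minimum BD estimation

A concave function $q$ on $[0,1]$ generates the BD

$$Q(\nu,\mu)=-q(\nu)+q(\mu)+(\nu-\mu)q'(\mu).$$

By an *inverse link* we mean a continuous increasing bijection $G:\mathbb R\to(0,1)$ whose inverse $F$ is integrable. We pair it with $q(\mu)=-\int_0^\mu F$, so that $F=-q'$ is the canonical link of $Q$. Then

$$\frac{\partial}{\partial s}Q(y,G(s))=G(s)-y,$$

and the loss is strictly convex in $s$. If $G$ is smooth with $G'>0$, then $q$ is smooth on $(0,1)$, $q''<0$, and Condition E2 of Zhang and Jiang (2006) holds.

Let $Y_i\sim\text{Bernoulli}(m_i)$, $i=1,\dots,n$, be independent, and put $v_i=m_i(1-m_i)$. The covariates $x_i\in\mathbb R^d$ and offsets $b_i\in\mathbb R$ are fixed. For a response vector $y$, the estimator $\hat\theta(y)$ minimizes

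$$\sum_{i=1}^n Q\{y_i,G(b_i+x_i^T\theta)\}+P(\theta), \tag{2.1}$$

where the regularizer $P$ is a closed proper convex function. This includes $P=0$ and minimization over a compact convex parameter space.

We assume that a minimizer exists for every $y\in\{0,1\}^n$. The fitted values $\hat m_i(y)=G\{b_i+x_i^T\hat\theta(y)\}$ are then unique. Let $\Gamma^*(n,d)$ be the supremum of (1.1) over all such $G$, $P$, $x_i$, $b_i$ and $m_i$.

### 2.2 The effect of changing one response

An *edge* $e=(y^0,y^1)$ with *label* $i=i(e)$ is a pair of response vectors that differ only in coordinate $i$, with $y_i^0=0$ and $y_i^1=1$. Define

$$\pi_e=v_i\Pr(Y_j=y_j^0\text{ for all }j\ne i),\qquad \Delta_{e,j}=\hat m_j(y^1)-\hat m_j(y^0).$$

Conditioning on the other responses gives

$$\operatorname{cov}(\hat m_i,Y_i)=\sum_{e:\,i(e)=i}\pi_e\Delta_{e,i}. \tag{2.2}$$

Convexity enters our upper bounds through the following inequality.

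**Lemma 1** *Let $y,y'\in\{0,1\}^n$ and $\delta=\hat\theta(y')-\hat\theta(y)$. Then*

$$\sum_{j=1}^n|\hat m_j(y')-\hat m_j(y)|\,|x_j^T\delta|\le\sum_{j=1}^n(y_j'-y_j)\,x_j^T\delta. \tag{2.3}$$

*In particular, $\Delta_{e,i(e)}\ge0$ for every edge $e$.*

Thus each fitted value is monotone in its own response, which is the property behind Condition J of Zhang and Jiang (2006).

The infinitesimal analogue of (2.2) is always small. Suppose that $G$ and $P$ are smooth and that the Hessian of (2.1) is nonsingular. With $M=\sum_iG'(b_i+x_i^T\hat\theta)x_ix_i^T$, implicit differentiation gives

$$\sum_{i=1}^n\frac{\partial\hat m_i}{\partial y_i}=\operatorname{tr}\{M(M+\nabla^2P)^{-1}\}\le d. \tag{2.4}$$

Here (2.1) is extended to real $y$ by dropping the terms $-q(y_i)$. Our examples separate the finite differences in (2.2) from the derivatives in (2.4).

### 2.3 Links with a sharp step

**Definition 1** *Let $0<p<1$. A family $\{G_\eta\}_{\eta>0}$ of inverse links approaches a step of height $p$ if, for some $c\ge0$,*

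$$\lim_{\eta\to0}G_\eta(s)=H(s):=c+p\,I[s>0]\qquad\text{for every }s\neq0.$$

For an example, let $\Lambda(s)=1/(1+e^{-s})$ and

$$G_\eta(s)=(1-p)\Lambda(\eta s)+p\Lambda(s/\eta), \tag{2.5}$$

for which $c=(1-p)/2$. The corresponding loss is a positive combination of two rescaled logistic losses. It is smooth and strictly convex for every $\eta>0$.

## 3 Lower Bound for Two or More Parameters

**Theorem 1** *Let $d\ge2$, $n\ge d-1$ and $K=\lfloor\log_2\{n/(d-1)+1\}\rfloor$. Suppose that $\{G_\eta\}$ approaches a step of height $p$, and that $m_i=1/2$ and $b_i=0$ for all $i$. There exist $x_1,\dots,x_n\in\mathbb R^d$ and a finite convex $P$, not depending on $\eta$, with the following properties.*

*(i) For all small $\eta$, the minimizer $\hat\theta(y)$ is unique, and is constant on a neighborhood in $\mathbb R^n$ of each $y\in\{0,1\}^n$.*

*(ii) As $\eta\to0$, $\Gamma\to p(d-1)K/4$.*

*Consequently, $\Gamma^*(n,d)\ge(d-1)K/4$.*

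With $p$ close to one, a convex two-parameter fit to fair coin tosses therefore has nearly $\log_2n$ degrees of freedom. By part (i), the sum of derivatives in (2.4) is nevertheless zero at every data set. Under (2.5) the model is correctly specified, with true parameter $\theta=0$.

The construction for $d=2$ places the observations at the nodes of a binary tree. The responses select a path, and the direction of $\hat\theta$ records that path. Every observation on the path therefore has its own response reflected in its fitted value. Responses off the path affect only the length of $\hat\theta$.

The regularizer can be exchanged for a compact parameter space, the setting of Section 4 of Zhang and Jiang (2006).

**Corollary 1** *Part (ii) of Theorem 1 also holds for an unregularized estimator over a convex polytope in $\mathbb R^{d+1}$, after adding one observation with $m_i=0$.*

A single smooth loss can also serve for all sample sizes, at the price of an arbitrarily slowly decreasing factor.

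**Corollary 2** *Let $\epsilon_n>0$ tend to zero. There is one infinitely differentiable inverse link $G$ with $G'>0$ such that the following holds. For every large $n$, some two-parameter estimator (2.1), with offsets and a convex regularizer, has $\Gamma\ge\epsilon_n\log n$ when all $m_i=1/2$.*

## 4 Exact Order for One Parameter

With one parameter there is no second coordinate to absorb the responses off the path. The penalty is still unbounded, but it grows much more slowly.

**Theorem 2** *Let $d=1$.*

*(i) There is an absolute constant $C$ such that $\Gamma^*(n,1)\le C\log\log n$ for all $n\ge3$.*

*(ii) Suppose that $\{G_\eta\}$ approaches a step of height $p$. For every large $n$, there exist $x_i$, $b_i$ and $m_i\in\{0,1/2\}$ such that, with $P=0$ and all small $\eta$,*

$$\Gamma\ge\frac{p}{22}\log\log n.$$

Thus $\Gamma^*(n,1)$ has exact order $\log\log n$. Part (ii) also shows that unboundedness does not depend on an elaborate regularizer.

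## 5 Upper Bound for Two Parameters

**Theorem 3** *There is an absolute constant $C$ with the following property. For any estimator (2.1), in any dimension, and any set $\mathcal I$ of observations whose covariates lie in a two-dimensional subspace,*

$$\sum_{i\in\mathcal I}\operatorname{cov}(\hat m_i,Y_i)\le C\log^2(n+1).$$

Theorems 1 and 3 together give

$$\tfrac14\lfloor\log_2(n+1)\rfloor\le\Gamma^*(n,2)\le C\log^2(n+1).$$

The covariates constructed for Theorem 1 lie in a union of $d-1$ planes through the origin. Among such designs, Theorem 3 gives $\Gamma\le C(d-1)\log^2(n+1)$.

**Remark 1** Suppose that errors are assessed by another BD, with generating function $\tilde q$. Efron's penalty then replaces $\hat m_i$ in (1.1) by $-\tilde q'(\hat m_i)/2$. By the edge formula (2.2) and Lemma 1, the upper bounds carry over, up to a constant factor, when $\tilde q'$ is Lipschitz. The lower bounds of Theorems 1 and 2, with the links (2.5), carry over when $\tilde q'$ is continuous and strictly decreasing.

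## 6 Discussion

For convex estimation with canonical link and at most two parameters, the bound $n/4$ can be lowered to a polylogarithmic one. It cannot be lowered to any function of $d$ alone, even for a fixed smooth loss.

These are worst-case statements. The designs change with $n$ and contain covariates of very different sizes, and the regularizer in Theorem 1 has exponentially many pieces. The examples therefore do not conflict with asymptotic results for a fixed population, and they say nothing about the ordinary logistic loss.

Two gaps remain. For $d=2$, our bounds differ by a factor of order $\log n$. For general designs with $d\ge3$, we have no upper bound on $\Gamma^*(n,d)$ better than $O(\sqrt{nd})$.

## Appendix: Proofs of Main Results

Throughout, $C$ and $C_0$ denote absolute constants. An observation with $x_i=0$ affects neither the estimator nor $\Gamma$, so any example can be padded to a larger sample size.

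### Proof of Lemma 1

The first-order condition for (2.1) is

$$\sum_j\{y_j-\hat m_j(y)\}x_j\in\partial P(\hat\theta(y)).$$

Monotonicity of the subdifferential gives

$$\sum_j\{\hat m_j(y')-\hat m_j(y)\}x_j^T\delta\le\sum_j(y_j'-y_j)x_j^T\delta.$$

Each term on the left is nonnegative because $G$ is increasing, and (2.3) follows. For an edge with label $i$, (2.3) implies $x_i^T\delta\ge0$, so $\Delta_{e,i}\ge0$. ∎

### Proof of Theorem 1

Let $u_0,\dots,u_{d-1}$ be the standard basis of $\mathbb R^d$. When $u_0^T\theta>0$, call $u_k^T\theta/u_0^T\theta$ the $k$th *slope* of $\theta$.

Take $d-1$ complete binary trees of depth $K$, numbered $k=1,\dots,d-1$. The observations are their $N=(d-1)(2^K-1)\le n$ internal nodes, listed so that parents precede children. A response vector defines a path from the root of each tree: at node $j$ it moves to child number $y_j\in\{0,1\}$. Call the nodes on these paths *visited*. Whether $j$ is visited depends only on the responses of its ancestors.

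After the first $t$ observations have been processed, the *frontier* of a tree consists of its unprocessed nodes, including leaves, all of whose ancestors are processed. Each $y\in\{0,1\}^t$ leads to exactly one frontier node in each tree.

*Step 1: an inductive construction.* At stage $t$ we will have vectors $x_1,\dots,x_t$ and, for each $y\in\{0,1\}^t$, a number $P_y$ and a point $\theta_y$ with $u_0^T\theta_y>0$. Write

$$\zeta_y=\sum_{j\le t}\{y_j-H(x_j^T\theta_y)\}x_j.$$

We maintain three properties.

(a) $P_{y'}>P_y+\zeta_y^T(\theta_{y'}-\theta_y)$ whenever $y'\ne y$.

(b) $x_j^T\theta_y\ne0$ for all $j\le t$. If $j$ is visited under $y$, then $x_j^T\theta_y>0$ exactly when $y_j=1$.

(c) The frontier nodes of each tree carry distinct numbers. The $k$th slope of $\theta_y$ is the number carried by the frontier node to which $y$ leads in tree $k$.

Property (a) is a strict form of the inequalities behind cyclic monotonicity (Rockafellar, 1966). At $t=0$, take $\theta_\emptyset=u_0$ and $P_\emptyset=0$, and let every root carry the number $0$.

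Suppose that the next observation $j=t+1$ belongs to tree $k$ and carries the number $\tau$. Put $a=u_k-\tau u_0$. For each $y\in\{0,1\}^t$, define

$$w_y=\begin{cases}(u_0^T\theta_y)\,u_k,&\text{if $j$ is visited under $y$},\\ \operatorname{sgn}(a^T\theta_y)\,\theta_y,&\text{otherwise}.\end{cases}$$

By (c), $a^T\theta_y=0$ in the first case and $a^T\theta_y\neq0$ in the second. In both cases $a^Tw_y>0$. For a small $\varepsilon>0$, set

$$x_j=\varepsilon a,\qquad\theta_{y0}=\theta_y-\varepsilon w_y,\qquad\theta_{y1}=\theta_y+\varepsilon w_y.$$

Let the children $0$ and $1$ of $j$ carry $\tau-\varepsilon$ and $\tau+\varepsilon$.

In the first case only the $k$th slope changes, and it becomes $\tau\mp\varepsilon$. In the second case $\theta_y$ is multiplied by a positive number, so no slope changes. For small $\varepsilon$, the signs of all earlier linear predictors are also unchanged. Hence (b) and (c) hold at stage $t+1$.

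The difference $\zeta_{y1}-\zeta_{y0}$ equals $(1-p)\varepsilon a$ in the first case and $\varepsilon a$ in the second. For $\beta\in\{0,1\}$, define

$$P_{y\beta}=P_y+\tfrac12(\zeta_{y0}+\zeta_{y1})^T(\theta_{y\beta}-\theta_y).$$

Both inequalities in (a) between $y0$ and $y1$ then have slack

$$\varepsilon(\zeta_{y1}-\zeta_{y0})^Tw_y,$$

which is positive because $p<1$. As $\varepsilon\to0$, the triple $(\theta_{y\beta},\zeta_{y\beta},P_{y\beta})$ tends to $(\theta_y,\zeta_y,P_y)$. The finitely many inequalities between extensions of different $y$ therefore follow from those at stage $t$ when $\varepsilon$ is small. This completes the induction.

*Step 2: the regularizer.* At stage $N$, define

$$P(\theta)=\max_y\{P_y+\zeta_y^T(\theta-\theta_y)+\rho\|\theta-\theta_y\|\}.$$

This function is finite and convex. By (a), we can choose $\rho>0$ so small that $P(\theta_y)=P_y$ for every $y$. Then, whenever $\|\zeta-\zeta_y\|<\rho$,

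$$P(\theta)>P(\theta_y)+\zeta^T(\theta-\theta_y)\qquad\text{for all }\theta\ne\theta_y. \tag{A.1}$$

The negative gradient at $\theta_y$ of the sum in (2.1) is $\sum_j\{y_j-G_\eta(x_j^T\theta_y)\}x_j$. By (b), it tends to $\zeta_y$ as $\eta\to0$. Since that sum is convex, (A.1) shows that $\theta_y$ is the unique minimizer for small $\eta$. The same holds after a small real perturbation of $y$. This proves (i).

*Step 3: the covariance penalty.* The sign of the $j$th linear predictor is settled at stage $j$. If $j$ is visited, that sign follows $y_j$; otherwise it does not depend on $y_j$. Hence, for an edge with label $j$, $\Delta_{e,j}$ tends to $p$ if $j$ is visited and to $0$ if not.

Every response vector visits exactly $(d-1)K$ observations, so (2.2) gives (ii). The final claim follows from (2.5) by letting $p\uparrow1$. ∎

### Proof of Corollary 1

Add a constant to all $P_y$ so that they are positive. Let the parameter space be the convex hull of the points

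$$\vartheta_y=(\theta_y,\;P_y/(c+p))\in\mathbb R^{d+1}.$$

Extend each $x_j$ by a zero. Add one observation with covariate $(0,\dots,0,1)^T$ and response $0$.

As $\eta\to0$, the gradient of the unregularized criterion at $\vartheta_y$ tends to $(-\zeta_y,\,c+p)$. By (a), this vector has positive inner product with $\vartheta_{y'}-\vartheta_y$ for every $y'\ne y$. So $\vartheta_y$ is the minimizer for small $\eta$, and Step 3 applies unchanged. ∎

### Proof of Corollary 2

Let $\Phi$ be a smooth distribution function supported on $[-1,1]$, and put $p_r=2^{-r-1}$. For numbers $0<\lambda_r<1/2$ to be chosen, define

$$G(s)=\tfrac12\Lambda(s)+\sum_{r\ge1}p_r\Phi\{(s-r)/\lambda_r^2\}.$$

This is a smooth distribution function with positive density and finite mean, and hence an inverse link.

As $\lambda_r\to0$, the function $s\mapsto G(r+\lambda_rs)$ approaches a step of height $p_r$. For $|\lambda_rs|<1/2$, its value does not depend on the other $\lambda_l$. For each $n$, the proof of Theorem 1 uses the link at only finitely many points, so the $\lambda_r$ can be chosen separately.

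For large $n$, let $r(n)$ be the largest $r$ with $p_r\ge5\epsilon_n$. Since $r(n)\to\infty$, each $r$ corresponds to finitely many $n$. Choose $\lambda_r$ so small that, for all these $n$, Theorem 1 with $d=2$ and inverse link $G(r+\lambda_r\,\cdot)$ gives

$$\Gamma\ge \frac{p_r}{5}\lfloor\log_2(n+1)\rfloor.$$

The right side is at least $\epsilon_n\log n$ for large $n$. By the first-order conditions, the same fitted values arise from the inverse link $G$, offsets $b_i=r$ and regularizer $\lambda_rP(\theta/\lambda_r)$. ∎

### Proof of Theorem 2, part (i)

*Step 1: reduction.* The fitted values depend on the responses only through $Z=\sum_ix_iY_i$. Discard the observations with $x_i=0$. If $x_i<0$, replace $(x_i,Y_i,\hat m_i)$ by $(-x_i,1-Y_i,1-\hat m_i)$. This shifts $Z$ by a constant and preserves the covariances.

By Lemma 1 and linear interpolation between the attainable values of $Z$, we can write $\hat m_i=g_i(Z)$, where

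$$x_i>0,\qquad g_i:\mathbb R\to[0,1]\text{ is nondecreasing and Lipschitz},\qquad\sum_ix_ig_i'\le1\ \text{ a.e.} \tag{A.2}$$

With $Z_i=Z-x_iY_i$,

$$\gamma_i:=\operatorname{cov}\{g_i(Z),Y_i\}=v_i\int g_i'(s)\Pr(Z_i<s\le Z_i+x_i)\,ds. \tag{A.3}$$

Call $v(A)=\sum_{i\in A}v_i$ the *mass* of an index set $A$. Let $T(V)$ be the supremum of $\sum_i\gamma_i$ over all systems (A.2) of total mass at most $V$. Then $T$ is nondecreasing and $T(V)\le V$. Conditioning on the responses outside $A$ gives

$$\sum_{i\in A}\gamma_i\le T(v(A)). \tag{A.4}$$

It suffices to prove, for all large $V$, that

$$T(V)\le T(\sqrt V)+C, \tag{A.5}$$

since iteration then gives $T(n)=O(\log\log n)$.

Write $L(S;x)=\sup_s\Pr(s\le S\le s+x)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $\xi_j$ and $0<\lambda\le x$,

$$L\Big(\sum_j\xi_j;x\Big)\le C\,\frac x\lambda\Big[\sum_j\{1-L(\xi_j;\lambda)\}\Big]^{-1/2}.$$

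If $x_j\ge t$ for all $j\in A$, and $x\ge t$, the choice $\lambda=t/2$ yields

$$L\Big(\sum_{j\in A}x_jY_j;x\Big)\le C_0\,\frac xt\,v(A)^{-1/2}. \tag{A.6}$$

*Step 2: a partition.* Put $u=V^{1/4}$ and $B=V^{1/6}$, and list the $x_i$ in decreasing order. Let $A_1$ be the shortest initial segment of mass at least $u$, and let $t_1$ be its smallest $x_i$. Let the *band* $E_1$ consist of the subsequent indices with $x_i>t_1/B$.

Repeat this on the remaining indices to obtain $A_2,t_2,E_2,\dots$. Stop when $A_9$ has been formed or the indices run out. An incomplete last segment has mass below $u$.

*Step 3: the indices after $A_9$.* Suppose that $A_9$ exists, and put $S_l=\sum_{j\in A_l}x_j(Y_j-m_j)$. For $l\ge2$, the summands of $S_l$ are bounded by $t_{l-1}/B$, and its variance is at most $(u+1)t_{l-1}^2/B^2$. For large $V$, Bernstein's inequality gives

$$\Pr(|S_l|>t_{l-1})\le2\exp\Big\{-\frac{B^2}{2(u+1)+B}\Big\}\le\frac1V.$$

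Suppose that none of these eight events occurs, and that $S_1+\dots+S_9$ lies in a given interval of length $t_9$. Then each partial sum $S_1+\dots+S_l$ lies in a fixed interval of length $17t_l$. Applying (A.6) successively, conditionally on $S_1,\dots,S_{l-1}$, we obtain

$$L(S_1+\dots+S_9;t_9)\le(17C_0)^9V^{-9/8}+8/V\le9/V.$$

For an index $i$ after $A_9$, we have $x_i\le t_9$, and $Z_i$ contains $S_1+\dots+S_9$ as an independent summand. By (A.3), $\gamma_i\le9v_i/V$. These indices contribute at most $9$ in total.

*Step 4: the bands.* Divide $E_l$ into at most $\log_2B+1$ classes, according to the dyadic interval $(2^{-r-1}t_l,2^{-r}t_l]$ that contains $x_i$. Call a class *heavy* if its mass is at least $3B^2$.

Suppose that a heavy class exists, and let $(t,2t]$ be the lowest interval of a heavy class. From that class choose disjoint sets $D'$ and $D''$, each of mass between $B^2$ and $B^2+1/4$. Let $S'$ and $S''$ be their centered sums $\sum x_j(Y_j-m_j)$. With $h=Bt$, both sums have variance at most $5h^2$.

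Let $i\notin D'\cup D''$ belong to a heavy class of $E_l$. Then $t<x_i\le2h$. Consider an interval $J$ of length $x_i$ at distance $\rho$ from zero. If $S'+S''\in J$, then one of the two sums has absolute value at least $\rho/2$. Applying Chebyshev's inequality to that sum and (A.6) to the other,

$$\Pr(S'+S''\in J)\le2C_0\frac{x_i}{h}\min\Big(1,\frac{20h^2}{\rho^2}\Big).$$

Put $W=Z-S'-S''$, and condition on the responses outside $D'\cup D''$. The event in (A.3) confines $S'+S''$ to an interval of length $x_i$ lying within distance $2h$ of $s-W$. Hence its unconditional probability is at most $x_if(s)$, where

$$f(s)=\frac Ch\,E\Big[\frac1{1+(s-W)^2/h^2}\Big].$$

The function $f$ does not depend on $i$. By (A.2) and (A.3), these indices contribute at most

$$\int f(s)\sum_ix_ig_i'(s)\,ds\le C\pi$$

for each of the at most eight bands.

*Step 5: the rest.* What remains consists of the segments $A_l$, a possible incomplete segment, the classes that are not heavy, and the sets $D'$ and $D''$. Its mass is $O(V^{1/3}\log V)$, which is at most $\sqrt V$ for large $V$. Now (A.4) gives (A.5). ∎

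### Proof of Theorem 2, part (ii)

Let $K=\lceil\frac12\log\log n\rceil$. For $k=1,\dots,K$, put

$$N_k=(9K)^{3^k},\qquad T_k=\{s\in\mathbb Z:|s-N_k/2|\le\sqrt{KN_k}\}.$$

Then $T_k\subset\{0,\dots,N_k-1\}$ and $|T_k|\le\sqrt{9KN_k}$. Since $k+\sum_{l\le k}3^l\le2\cdot3^k$,

$$|T_1|\cdots|T_k|\le N_k. \tag{A.7}$$

*Step 1: the random observations.* Level $k$ consists of $N_k$ observations with $m_i=1/2$ and $x_i=\varepsilon^k$. Let $S_k$ be the sum of their responses. List the $R=\prod_k(N_k+1)$ possible vectors $(S_1,\dots,S_K)$ in lexicographic order as $s^{(1)},\dots,s^{(R)}$. We will arrange that $\hat\theta$ is close to $r$ when $s^{(r)}$ is observed.

Fix $(s_1,\dots,s_k)\in T_1\times\dots\times T_k$. In the list, the vectors with this prefix are immediately followed by those with prefix $(s_1,\dots,s_{k-1},s_k+1)$. Call the half-integer separating the two blocks of positions a *gate* of level $k$. The point $r+1/2$ can be a gate only at the first level where $s^{(r)}$ and $s^{(r+1)}$ differ.

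By (A.7), we can assign a different level-$k$ observation to each gate of level $k$. Observation $i$ has linear predictor $x_i(\theta-c_i)$, where $c_i$ is its gate. For an unassigned observation, take $c_i=1/2$. Define

$$\zeta_r=\sum_k\varepsilon^ks_k^{(r)}-\sum_ix_iH(r-c_i),$$

the last sum running over the random observations. If $s^{(r)}$ and $s^{(r+1)}$ first differ at level $k$, then

$$\zeta_{r+1}-\zeta_r\ge(1-p)\varepsilon^k-\sum_{l>k}N_l\varepsilon^l.$$

Fix $\varepsilon$ so small that the right side is positive for every $k$. Then choose numbers

$$\kappa_0<\zeta_1<\kappa_1<\dots<\zeta_R<\kappa_R.$$

*Step 2: the deterministic observations.* For $r=1,\dots,R$, add an observation with response $0$ and linear predictor $p^{-1}(\kappa_r-\kappa_{r-1})(\theta-r)$. In the limit $\eta\to0$, the derivative of its loss jumps by $\kappa_r-\kappa_{r-1}$ at $\theta=r$ and is constant on either side.

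Add one more observation with response $0$, whose predictor $b_0+x_0\theta$ is positive on $[0,R+1]$. It contributes the constant $(c+p)x_0$ to the limiting derivative. Choose $x_0$, and then $b_0$, so that these $R+1$ observations together have limiting derivative $\kappa_r$ on $(r,r+1)$, for $r=0,\dots,R$.

The total number of observations is at most $3R$. Moreover, $\log(3R)=O(3^K\log K)=o(\log n)$, so $3R\le n$ for large $n$.

*Step 3: the covariance penalty.* When $s^{(r)}$ is observed, the derivative of the full criterion tends to $\kappa_{r-1}-\zeta_r<0$ at $r-1/4$, and to $\kappa_r-\zeta_r>0$ at $r+1/4$. For small $\eta$, the minimizer therefore exists and satisfies $|\hat\theta-r|<1/4$.

Consider the observation assigned to the gate of $(s_1,\dots,s_k)$. Suppose that $S_l=s_l$ for $l<k$, and that the other responses of level $k$ sum to $s_k$. Changing its response moves $\hat\theta$ across the gate, with both positions at distance at least $1/4$ from it. For small $\eta$, its fitted value therefore increases by at least $p/2$.

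Let $S_k'\sim\text{Binomial}(N_k-1,1/2)$ be independent of $S_1,\dots,S_{k-1}$. By (2.2) and Lemma 1,

$$\Gamma\ge\frac p8\sum_{k=1}^K\Pr(S_1\in T_1,\dots,S_{k-1}\in T_{k-1},S_k'\in T_k).$$

Both $S_l$ and $S_l'$ have mean square distance $N_l/4$ from $N_l/2$, so each misses $T_l$ with probability at most $1/(4K)$. Every term of the sum is thus at least $3/4$. It follows that $\Gamma\ge3pK/32\ge(p/22)\log\log n$. ∎

### Proof of Theorem 3

We may assume that $x_j\neq0$ for $j\in\mathcal I$. By (2.2), only edges with $i(e)\in\mathcal I$ and $\Delta_{e,i(e)}>0$ matter. For such an edge, put $\delta_e=\hat\theta(y^1)-\hat\theta(y^0)$, so that $x_{i(e)}^T\delta_e>0$.

Say that nonnegative weights $(w_j)_{j\in\mathcal I}$ *serve* an edge $e$ with label $i$ if $w_i>0$ and

$$w_j\,|x_i^T\delta_e|\le88\,w_i\,|x_j^T\delta_e|\qquad\text{for all }j\in\mathcal I. \tag{A.8}$$

We need two lemmas. The first adapts the entropy proof of the edge-isoperimetric inequality for the cube (Boucheron, Lugosi and Massart, 2013, Chapter 4). The use of edge counts to control prediction error goes back to Haussler, Littlestone and Warmuth (1994).

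**Lemma 2** *For any weights, the sum of $\pi_e\Delta_{e,i(e)}$ over the edges that they serve is at most $89\log_2(n+1)$.*

*Proof.* Let $U_j$ be independent and uniform on $(0,1)$, and put $h_j(y)=I[\hat m_j(y)>U_j]$. Order the indices with $w_j>0$ by independent exponential times with rates $w_j$. Call an edge *recorded* if its label is the first index, in this order, at which $h_j(y^0)\ne h_j(y^1)$.

Fix the $U_j$ and the order. Each $h_j$ indicates whether the projection of $\hat\theta$ onto the given plane lies in a half-plane. The vector $(h_j(Y))_j$ therefore takes at most $(n+1)^2$ values, and its entropy is at most $2\log_2(n+1)$ bits.

Fix an index $j$, and consider a set of response vectors defined by prescribing all earlier $h_l$. The recorded edges with label $j$ inside this set form a matching between its parts $\{h_j=0\}$ and $\{h_j=1\}$. Each endpoint of an edge $e$ has probability at least $\pi_e$. So both parts have probability at least the sum of $\pi_e$ over the matching.

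A Bernoulli$(r)$ variable has entropy at least $2\min(r,1-r)$ bits. Hence the conditional entropy of $h_j(Y)$, given the earlier $h_l(Y)$, is at least twice the sum of $\pi_e$ over all recorded edges with label $j$. The chain rule gives

$$\sum_{e\text{ recorded}}\pi_e\le\log_2(n+1). \tag{A.9}$$

Now let $e$ be a served edge with label $i$. The events $\{h_j(y^0)\ne h_j(y^1)\}$ are independent, with probabilities $|\Delta_{e,j}|$. By (A.8) and Lemma 1, $\sum_jw_j|\Delta_{e,j}|\le88w_i$. Jensen's inequality yields

$$\Pr(e\text{ is recorded})\ge\Delta_{e,i}\,\frac{w_i}{w_i+\sum_{j\ne i}w_j|\Delta_{e,j}|}\ge\frac{\Delta_{e,i}}{89}.$$

Taking expectations in (A.9) proves the lemma. ∎

The second lemma approximates distances on the line by logarithmically many nonnegative products. It is related in spirit to the factorizations of Hrubeš (2012).

**Lemma 3** *Let $\mathcal B\subset\mathbb R$ have at most $n$ points. There are at most $2\log_2n+1$ random functions $\omega:\mathcal B\to[0,\infty)$ with the following property. For each $a\in\mathbb R$ and $b\in\mathcal B\setminus\{a\}$, one of them satisfies, with probability at least $1/16$,*

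$$\omega(b)>0\quad\text{and}\quad\omega(b')\,|a-b|\le88\,\omega(b)\,|a-b'|\quad\text{for all }b'\in\mathcal B. \tag{A.10}$$

*Proof.* For $k\ge0$, let $r_k(z)$ be the distance from $z$ to its $2^k$th nearest point of $\mathcal B$, with $r_k=\infty$ if $2^k>|\mathcal B|$. When finite, $r_k$ is 1-Lipschitz, and it is positive for $k\ge1$.

For $1\le k\le\log_2|\mathcal B|$, partition the line into half-open intervals of length $1/20$ in the metric $dz/r_k(z)$. Select each interval independently with probability $1/2$, and let $\chi_k$ be the indicator of the selected set. Our functions are $\chi_k$, $r_k\chi_k$ and the constant $1$.

Put $D=|a-b|$. We first show that, for some $k$,

$$r_k(a)\in[D/4,4D]\qquad\text{or}\qquad r_k(b)\in[D/4,4D]. \tag{A.11}$$

Take the smallest $k$ with $r_k(a)\ge D/4$, and suppose that $r_k(a)>4D$. Then $k\ge1$, because $r_0(a)\le D$. Since $r_{k-1}(a)<D/4$, we have $r_{k-1}(b)\le5D/4$. If also $r_{k-1}(b)<D/4$, then disjoint intervals about $a$ and $b$ would each contain $2^{k-1}$ points, forcing $r_k(a)\le5D/4$. Hence $r_{k-1}(b)\in[D/4,5D/4]$, which proves (A.11).

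If (A.11) holds with $k=0$, then $r_0(a)\ge D/4$, because $r_0(b)=0$. In that case the constant function satisfies (A.10).

Otherwise, write $r=r_k$. On the segment between $a$ and $b$ we have $r\le5D$, so their distance in the metric $dz/r$ is at least $1/5$. The set $\{z:|z-a|\le r(a)/21\}$ lies within distance $1/20$ of $a$ in that metric. It therefore meets at most three intervals of the partition, none of which contains $b$.

With probability at least $1/16$, these intervals are unselected and the interval containing $b$ is selected. On this event, every selected $b'$ satisfies $|a-b'|>r(a)/21$. There are two cases.

- If $r(a)\ge D/4$, then $|a-b'|>D/84$ for selected $b'$, and $\chi_k$ satisfies (A.10).
- If $r(b)\ge D/4$, then $r(b')\le r(a)+|a-b'|\le22|a-b'|$ for selected $b'$, and $r_k\chi_k$ satisfies (A.10). ∎

We now prove Theorem 3. Replace each $\delta_e$ by its projection onto the plane containing the $x_j$, $j\in\mathcal I$. Choose orthonormal coordinates in that plane so that every $x_j$ has nonzero first coordinate and every $\delta_e$ has nonzero second coordinate. Then

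$$x_j^T\delta_e=x_{j1}\delta_{e2}(a_e-\beta_j),\qquad a_e=\delta_{e1}/\delta_{e2},\qquad\beta_j=-x_{j2}/x_{j1}.$$

Apply Lemma 3 to $\mathcal B=\{\beta_j:j\in\mathcal I\}$, and convert each function $\omega$ into the weights $w_j=|x_{j1}|\,\omega(\beta_j)$. With $a=a_e$ and $b=\beta_{i(e)}$, (A.10) becomes (A.8). Thus each edge is served by one of these random weight vectors with probability at least $1/16$.

Summing the bound of Lemma 2 over the weight vectors and taking expectations,

$$\sum_{i\in\mathcal I}\operatorname{cov}(\hat m_i,Y_i)\le16\cdot89\,(2\log_2n+1)\log_2(n+1).$$

This proves the theorem. ∎
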